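# Tied half the time: Equality in non-converging belief propagation on long random cycles

Claude

*Autonomous unpublished manuscript*

*Keywords:* Belief propagation, min-sum, tie breaking, minimum mean cycle, random constraint optimization

## Abstract

Analyses of min-sum belief propagation usually assume that there are no ties, and small random unary costs are the customary way to enforce this. Cohen, Rachmut, Lev and Zivan showed that ties can survive this device on a single cycle. If the algorithm does not converge, and the initial parts ("tails") of certain routes consist of the same cost entries, then equality occurs once in every period.

We remove the hypothesis on the tails for long random cycles and determine how often ties occur. Fix the domain size and $\varepsilon>0$, and draw the table entries independently from densities on $[0,1]$ that are bounded above and away from zero. Conditioned on non-convergence, the following holds with probability exponentially close to one in the cycle length. The minimal route makes exactly two laps, and every variable has an exact tie for its best value in a fraction $1/2\pm\varepsilon$ of the iterations. This is true for all unary costs in $[0,1/4]$ and all initial messages chosen independently of the tables. We also give an exact polynomial-time test for equality at all late iterations on any cycle with a unique minimal route, and we show that every graph containing a cycle has an open set of instances with recurring ties.

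## 1. Introduction

Min-sum is the form of belief propagation used for constraint optimization. The nodes of a factor graph exchange vectors of costs, called beliefs, and each variable selects a value of least total belief. The algorithm is exact on trees. On a single cycle, its long-run behavior is governed by a periodic route of least average cost [5,13]. This *minimal route* makes some number $\bar d$ of laps before it closes. If $\bar d=1$, the algorithm finds the optimal solution. As in [1], we call $\bar d>1$ the non-converging case.

A variable can select a value unambiguously only if its least total belief is unique. Farinelli et al. [4] proposed adding tiny random unary costs for this purpose. Cohen, Rachmut, Lev and Zivan [1] showed that this can fail on a single cycle. Their main results (Theorems 2 and 3 of [1]) concern one iteration out of every $2\bar dn$, where $n$ is the number of variables. They obtain equality at these iterations when $\bar d>1$ and the tails of the relevant routes are composed of the same entries.

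The tail condition refers to the run of the algorithm, and it does not say how many instances or how many iterations are affected. The experiments in [1] suggest that on long random cycles most non-converging instances have assignment equality. That paper also raises the question of graphs with several cycles. To our knowledge, neither point has been settled by proof.

We make the following contributions.

1. For every single-cycle instance with a unique minimal route, we give necessary and sufficient conditions for belief equality and for assignment equality. They cover all values and all sufficiently late iterations, and they can be evaluated from the input in polynomial time (Theorem 1).
2. Our main result needs no condition on the tails (Theorem 2). Let the domain size be fixed, and let the table entries be independent, with densities on $[0,1]$ bounded above and away from zero. Allow any unary costs in $[0,1/4]$ and any initial messages that are independent of the tables. Then, for every $\varepsilon>0$ and conditioned on $\bar d>1$, the following hold with probability $1-e^{-\Omega(n)}$:
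   - $\bar d=2$;
   - **every variable has a tie for its best value in a fraction $1/2\pm\varepsilon$ of the iterations**;
   - each message along the cycle contains equal beliefs in at most a fraction $\varepsilon$ of the iterations.
3. Every constraint graph that contains a cycle has an open set of instances on which ties recur forever. On bounded-degree graphs with many disjoint short cycles, random tables produce such ties with high probability, provided that the unary costs and initial messages are small (Theorem 3). In contrast, suitable damping together with random unary costs excludes exact assignment equality on every graph (Proposition 3).

Thus, for long random cycles, a conditional guarantee of one equality per $2\bar dn$ iterations is replaced by the asymptotically exact frequency $1/2$.

Sections 2 and 3 give background and preliminaries. Section 4 treats single cycles, Section 5 treats general graphs, and Section 6 concludes.

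## 2. Background

### 2.1. Min-sum belief propagation

All variables have the same domain $D$, of size $d\ge2$. Each edge $F=\{X,Y\}$ of a simple constraint graph is a function-node with a cost table $C_F$. Each variable $X$ also has a unary cost vector $u_X$. Given initial messages $Q^0_{X\to F}$, round $k\ge1$ computes

$$
\begin{aligned}
R^k_{F\to X}(x)&=\min_{y}\big[C_F(x,y)+Q^{k-1}_{Y\to F}(y)\big],\\
B^k_X&=u_X+\sum_{F\ni X}R^k_{F\to X},\qquad Q^k_{X\to F}=B^k_X-R^k_{F\to X}.
\end{aligned}\tag{1}
$$

Adding a constant to all components of a message affects nothing below, so we omit normalization. With zero initial messages, $R^k$ is the message sent in iterations $2k-1$ and $2k$ of the schedule in [1]. Fractions of rounds and fractions of iterations therefore agree.

Following [1], a message has *belief equality* if two of its components are equal, and $X$ has *assignment equality* if two components of $B^k_X$ are equal. We are mainly interested in the case that obstructs a decision.

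**Definition 1.** A variable $X$ is **tied** in round $k$ if $B^k_X$ has at least two minimizers. The **frequency** of a set of rounds is its limiting density.

### 2.2. Single-cycle factor graphs

A single-cycle instance has variables $X_i$, $i\in\mathbb Z_n$, with $n\ge3$ and unary costs $u_i$. The function-node $F_i$, with table $C_i$, joins $X_i$ to $X_{i+1}$. We write $\alpha_i=Q^0_{X_i\to F_i}$ and $\beta_i=Q^0_{X_i\to F_{i-1}}$.

As in Forney et al. [5], we use the *trellis*. Its vertices are the pairs $(i,x)\in\mathbb Z_n\times D$, and those with first coordinate $i$ form *layer* $i$. Each entry of table $i$ is an arc $(i,x)\to(i+1,y)$ of weight

$$w_i(x,y)=C_i(x,y)+u_{i+1}(y).$$

The minimal route is a simple directed cycle $\Gamma$ of least mean weight. Its length is $mn$, where $m=\bar d$.

We often unroll the trellis to $\mathbb Z\times D$ and call the first coordinate the *position*. Subscripts of the input data are read modulo $n$. Put $p=i-k$ and $q=i+k$. Induction on (1) gives

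$$
\begin{aligned}
Q^k_{X_i\to F_i}(x)&=\min_{x_p,\dots,x_i:\ x_i=x}\Big[\alpha_p(x_p)+\sum_{l=p}^{i-1}w_l(x_l,x_{l+1})\Big],\\
R^k_{F_i\to X_i}(x)&=\min_{x_i,\dots,x_q:\ x_i=x}\Big[\sum_{l=i}^{q-1}w_l(x_l,x_{l+1})+\beta_q(x_q)-u_q(x_q)\Big].
\end{aligned}\tag{2}
$$

The sum of these two vectors is $B^k_{X_i}$. The other two messages at $X_i$ are $R^k_{F_{i-1}\to X_i}=Q^k_{X_i\to F_i}-u_i$ and $Q^k_{X_i\to F_{i-1}}=R^k_{F_i\to X_i}+u_i$.

### 2.3. Convergence and ties

Convergence on a single cycle was analyzed by Weiss [13] and Forney et al. [5]. Several cycles and damping are studied in [3,15,16]. Ties at fixed points of convex variants of belief propagation are discussed in [14]. The closest work to ours is [1], from which we take the insight that two routes can have equal cost because they use the same entries in different orders.

The eventual periodicity of (2) is a case of the cyclicity theorem of max-plus algebra [2]. The message formulas in Theorem 1 specialize the CSR expansion of matrix powers [12]. We include a short proof and claim no novelty for that expansion.

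Products of independent random max-plus matrices generically forget their initial condition [7,9]. This concerns typical sequences of tables, whereas non-convergence on a long cycle is exponentially rare. Our analysis must therefore be carried out under a conditioning that couples all the tables. We borrow the idea of local modification ("finite energy") from percolation [10], and the idea of splitting off a uniform part of a density from Markov chain theory [11].

We also use McDiarmid's inequality [8]. If a function of $N$ independent variables changes by at most $L$ when one variable changes, then it deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(NL^2))$.

## 3. Preliminaries

Let $\Gamma$ be a simple cycle of the trellis with $m$ laps. It visits a set $V_i$ of exactly $m$ values in layer $i$. An entry of table $i$ is *inner* if it lies in $V_i\times V_{i+1}$, and *outer* otherwise. An inner entry that is not an arc of $\Gamma$ is a *chord*.

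In the unrolled trellis, $\Gamma$ lifts to $m$ disjoint two-way infinite paths, which we call *strands*. Translation by $n$ permutes the strands cyclically.

**Definition 2.** A **potential** for $\Gamma$ consists of numbers $\mu_i$ and $\pi_i(x)$ such that the **reduced costs**

$$r_i(x,y)=w_i(x,y)-\mu_i+\pi_i(x)-\pi_{i+1}(y)\tag{3}$$

are nonnegative, and are zero on the arcs of $\Gamma$.

It is standard that $\Gamma$ has least mean if and only if it has a potential. Indeed, a closed walk with $j$ laps has weight $j\sum_i\mu_i$ plus its reduced cost, which gives one direction. For the other, let every $\mu_i$ be the least mean, and let $\pi$ be the shortest-path distance for the weights $w-\mu$ from a new source joined to all vertices.

A constant can be added to $\pi_i$ without changing $r$, by adjusting $\mu_{i-1}$ and $\mu_i$. We normalize so that $\sum_{x\in V_i}\pi_i(x)=0$. The equations $r=0$ on $\Gamma$ then force $\mu_i$ to be the average weight of the arcs of $\Gamma$ in table $i$. They also determine $\pi$ on $\Gamma$ as a linear function of the weights on $\Gamma$.

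Put $\psi_i=\pi_i-u_i$. The *threshold* of an inner entry $e=(x,y)$ of table $i$ is

$$\theta(e)=C(e)-r(e)=\mu_i-\pi_i(x)+\psi_{i+1}(y).\tag{4}$$

For fixed unary costs, it is an affine function of the entries on $\Gamma$.

**Observation 1.** $\Gamma$ has least mean if and only if it has least mean after the chords are deleted and $C(e)\ge\theta(e)$ for every chord $e$.

This holds because a potential for the trellis without chords is a potential for the whole trellis exactly when these inequalities are satisfied.

Now let $\Gamma$ have least mean, and fix a normalized potential. The *cost* of a walk is the sum of its reduced costs. For the ends $p$ and $q$ in (2), we add a *start charge* $\alpha_p(x_p)-\pi_p(x_p)$ and an *end charge* $\beta_q(x_q)+\psi_q(x_q)$. For strands $j,j'$ we define the following least costs over walks of any length, including length zero:

- $a_p(j)$: from position $p$ to strand $j$, with the start charge;
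- $b_q(j)$: from strand $j$ to position $q$, with the end charge;
- $\rho_j(i,x)$: from strand $j$ to the vertex $(i,x)$;
- $\rho'_j(i,x)$: from the vertex $(i,x)$ to strand $j$;
- $g(j,j')$: from strand $j$ to strand $j'$.

These are shortest-path problems with nonnegative arc costs on $\mathbb Z_{mn}\times D$. Each minimum is therefore attained by a walk with fewer than $mnd$ arcs.

A walk ending on a strand can be joined at no cost to a walk starting on that strand, after translating one of them by a multiple of $mn$. In particular, $g$ satisfies the triangle inequality. If $\Gamma$ is the unique minimal route, every closed walk of cost zero uses only arcs of $\Gamma$, and hence $g(j,j')>0$ for $j\ne j'$. We put $g_{\max}=\max_{j,j'}g(j,j')$.

## 4. Conditions for belief and value assignment equality

### 4.1. Arbitrary costs

**Theorem 1.** *Consider a single-cycle instance with arbitrary real costs and initial messages, and with a unique minimal route. There is $k_0$ such that the following hold for all $k\ge k_0$ and all $i$. Put $p=i-k$, $q=i+k$ and*

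$$f(x)=\min_j\,[a_p(j)+\rho_j(i,x)],\qquad f'(x)=\min_j\,[\rho'_j(i,x)+b_q(j)].$$

1. *Up to additive constants, $Q^k_{X_i\to F_i}=f+\pi_i$, $R^k_{F_i\to X_i}=f'-\pi_i$ and $B^k_{X_i}=f+f'$. Thus belief or assignment equality holds between two values if and only if the corresponding expressions agree at these values.*
2. *$X_i$ is tied in round $k$ if and only if $j\mapsto a_p(j)+b_q(j)$ has at least two minimizers.*

*These conditions have period $\bar dn$ in $k$, and all of them can be evaluated with a number of arithmetic operations polynomial in $n$ and $d$.*

**Proof.** By (2) and (3), up to a constant, $Q^k_{X_i\to F_i}(x)-\pi_i(x)$ is the least cost of a walk from position $p$ to $(i,x)$, including the start charge. Such a walk costs at least $f(x)$ if it meets a strand. For $k\ge2mnd$, the value $f(x)$ is attained by joining two short walks along a strand.

A walk that avoids the strands contains, in every $nd$ consecutive arcs, a simple cycle of the trellis other than $\Gamma$. The costs of these cycles have a positive lower bound, so the cost of such a walk tends to infinity with $k$. Since $f$ is bounded, for large $k$ every optimal walk meets a strand. The same argument applies to $R^k_{F_i\to X_i}$. This proves part 1.

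Consequently, $f(x)+f'(x)$ is the least cost of a walk from $p$ to $q$ through $(i,x)$, including both charges. A walk from $p$ to $q$ that meets strand $j$ costs at least $a_p(j)+b_q(j)$. This cost is attained by a walk that is on strand $j$ at position $i$. Hence $\min_x(f+f')=\min_j(a_p+b_q)$, and two minimizing strands give two minimizing values.

Conversely, suppose that $j$ is the only minimizing strand, and let $x$ minimize $f+f'$. An optimal walk through $(i,x)$ meets a strand at or before position $i$, and again at or after position $i$. Both strands must be $j$, and the part of the walk between the two meetings must have cost zero. Closing this part along $\Gamma$ gives a closed walk of cost zero. So the part runs along strand $j$, and $x$ is the value of that strand at position $i$. This proves part 2.

Periodicity follows from the definitions. The cycle $\Gamma$ can be found in polynomial time [6], and the remaining quantities are shortest-path distances in graphs with $O(nd^2)$ vertices. □

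The next definition isolates the mechanism behind the ties that we will count.

**Definition 3.** An **entry walk** from $p$ starts at position $p$ and has its last vertex, and no other, on a strand. Let $h_p(j)$ be the least cost of an entry walk ending on strand $j$, including the start charge. We say that $p$ is **entry-committed** to $j_0$ if

$$h_p(j)>h_p(j_0)+g_{\max}\quad\text{for all }j\ne j_0.$$

**Exit walks** to $q$, their least costs $h'_q(j)$ including the end charge, and **exit commitment** are defined symmetrically.

By (3), an entry walk $x_p,\dots,x_{p'}$ and an exit walk $x_{q'},\dots,x_q$ cost, respectively,

$$
\begin{aligned}
&\alpha_p(x_p)+\sum_{l=p}^{p'-1}\big(w_l(x_l,x_{l+1})-\mu_l\big)-\pi_{p'}(x_{p'}),\\
&\pi_{q'}(x_{q'})+\sum_{l=q'}^{q-1}\big(w_l(x_l,x_{l+1})-\mu_l\big)+\beta_q(x_q)-u_q(x_q).
\end{aligned}\tag{5}
$$

All arcs in these sums are outer, and $\pi$ is evaluated only on $\Gamma$.

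**Proposition 1.** *In the setting of Theorem 1, let $k$ be sufficiently large.*

1. *If $p$ is entry-committed to $j_0$ and $q$ is exit-committed to $j_1$, then $X_i$ is tied in round $k$ if and only if $j_0\ne j_1$.*
2. *If $p$ is entry-committed, the minima in the first line of (2) are attained, for all $x$, by walks with a common first vertex. The symmetric statement holds for $q$.*
3. *The minimal route and all commitments persist under sufficiently small changes of the tables, unary costs and initial messages.*

**Proof.** Splitting a walk at its first vertex on a strand gives $a_p(j)=\min_{j'}[h_p(j')+g(j',j)]$. Entry commitment therefore gives $a_p(j)=h_p(j_0)+g(j_0,j)$. Likewise, $b_q(j)=g(j,j_1)+h'_q(j_1)$. Up to a constant,

$$a_p(j)+b_q(j)=g(j_0,j)+g(j,j_1).$$

By the triangle inequality, both $j_0$ and $j_1$ minimize this expression. If $j_0=j_1$, it vanishes at $j_0$ and is positive elsewhere. Part 1 now follows from Theorem 1.

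Since $g(j_0,j)+\rho_j\ge\rho_{j_0}$, we also have $f(x)=h_p(j_0)+\rho_{j_0}(i,x)$. So one entry walk serves all $x$, which proves part 2.

Uniqueness of $\Gamma$ is an open condition. While it holds, $h$, $h'$ and $g$ are minima of finitely many linear functions of the input, and hence are continuous. Commitments are strict inequalities, and there are finitely many of them modulo $mn$. This proves part 3. □

When the two ends are committed to different strands, an optimal walk has to change strands somewhere. It can do so before or after position $i$, using the same entries and the same unary costs. This is why small perturbations cannot separate the two options.

Non-convergence alone does not force equality in every instance.

**Example 1.** Let $n$ be odd, let $D=\{0,1\}$, and let $C_i(x,y)$ be $1$ if $x=y$ and $0$ otherwise. Take zero initial messages and sufficiently small unary costs with a joint density. Then $\Gamma$ is the alternating cycle and $\bar d=2$. Chords have reduced cost near $1$ and all charges are near $0$, so the optimal walks alternate.

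Hence $B^k_{X_i}(0)-B^k_{X_i}(1)$ is an alternating sum of $2k-1$ terms $u_l(0)-u_l(1)$. Its coefficients have odd sum, so they do not all vanish. Almost surely, assignment equality never occurs. (The routes in [1] charge the unary cost of the deciding variable in both directions. In (1) it is charged once, which matters in this example.)

### 4.2. Random costs: the number of laps

**Definition 4.** Random tables are **$K$-regular** if their entries are independent and each entry $e$ has a density $f_e$ on $[0,1]$ with $1/K\le f_e\le K$.

The densities may differ from entry to entry, and $K=1$ is the uniform distribution. For the rest of Section 4, the tables are $K$-regular, the unary costs are fixed numbers in $[0,1/4]$, and the initial messages are fixed real vectors.

The minimal route is almost surely unique, because distinct simple cycles have distinct means as affine functions of the entries. Let $E_\Gamma$ be the event that $\Gamma$ has least mean. We condition only on events $E_\Gamma$ of positive probability.

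The event $\bar d>1$ is exponentially rare. Suppose that in two adjacent tables all entries involving one value of the shared variable are below $1/4$, and all other entries exceed $3/4$. Then every lap uses that value, so $\bar d=1$. There are $\lfloor n/2\rfloor$ independent opportunities for this pattern. We need a local pattern that remains frequent *after* conditioning on $E_\Gamma$.

**Lemma 1.** *Suppose that all entries lie in $[0,1]$, and consider a potential for $\Gamma$. For $x^*\in V_i$ and $x\in D$,*

$$\pi_i(x^*)-\pi_i(x)\le1,\qquad \psi_i(x)-\psi_i(x^*)\le1.$$

*Every inner entry has $\theta(e)\in[-1,1]$ and $r(e)\in[0,2]$.*

**Proof.** Let $y$ and $y'$ be the successor and predecessor of $x^*$ on $\Gamma$. The two inequalities follow from $r_i(x,y)\ge0=r_i(x^*,y)$ and $r_{i-1}(y',x)\ge0=r_{i-1}(y',x^*)$.

For an inner entry $e=(x,y)$ of table $i$, let $x'$ precede $y$ on $\Gamma$. By (4), $\theta(e)=C_i(x',y)+\pi_i(x')-\pi_i(x)\ge-1$. Also $\theta(e)\le C(e)\le1$. □

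We enlarge the probability space as follows. Given the tables, *mark* each entry $e$ independently with probability $1/(Kf_e(C(e)))$, which lies in $[K^{-2},1]$. The joint density of taking a given value and being marked is then the constant $1/K$.

Form $M=\lfloor n/3\rfloor$ disjoint *blocks*. For $i=1,4,\dots,3M-2$, block $i$ consists of the tables $i-1,i,i+1$. For an entry $e=(x,y)$ of the middle table, put

$$\theta^*(e)=\tfrac34-u_i(x)-u_{i+1}(y)\in[\tfrac14,\tfrac34].$$

**Definition 5.** On $E_\Gamma$, block $i$ is a **gate** for $\Gamma$ if:

- every outer entry of its three tables is at least $39/40$;
- every inner entry $e$ of table $i$ is marked and satisfies $|\theta(e)-\theta^*(e)|\le1/20$ and $r(e)\le1/20$.

In particular, the thresholds in the middle table of a gate lie in $[1/5,4/5]$.

**Lemma 2.** *Suppose that a three-arc walk crosses a gate with both middle vertices off $\Gamma$. Then it is heavier, by at least $1/8$, than a walk with the same ends whose middle arc belongs to $\Gamma$.*

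**Proof.** Omit the unary cost of the common last vertex. The first walk uses three outer entries, so it weighs at least $117/40$. The second weighs at most $1+(3/4+1/20)+1=112/40$. □

**Lemma 3.** *There is $c_1=c_1(d,K)>0$ such that, for every $\Gamma$ and conditioned on $E_\Gamma$, the indicators of the gates stochastically dominate $M$ independent Bernoulli variables of mean $c_1$.*

**Proof.** Fix block $i$. Condition on $E_\Gamma$, on the entries and marks outside the block, and on the normalized values $\pi_l(x)$ for $x\in V_l$ and $l\notin\{i,i+1\}$. By (4), this determines which of the other blocks are gates. It suffices to show that block $i$ is a gate with conditional probability at least $c_1$.

The conditions on $\pi$ restrict the $3d^2$ entries of the block to an affine subspace. Within this subspace, the linear inequalities defining $E_\Gamma$ and the bounds $0\le C\le1$ cut out a convex set $P$. The conditional density on $P$ is proportional to $\prod_ef_e$, so it varies by a factor of at most $K^{6d^2}$.

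We construct a point $C^*\in P$. Take any point of $P$ and a normalized potential for it. Keep this potential, except for the following replacements:

$$\pi_i=u_i,\qquad \pi_{i+1}=0,$$

$$\mu_{i-1}=\max_{x\in V_{i-1}}\pi_{i-1}(x),\qquad\mu_i=\tfrac34,\qquad\mu_{i+1}=-\min_{y\in V_{i+2}}\psi_{i+2}(y).$$

With these values, the conditions $r\ge0$ in the three tables read

$$
\begin{aligned}
C_{i-1}(x,y)&\ge\mu_{i-1}-\pi_{i-1}(x),\\
C_i(x,y)&\ge\theta^*(x,y),\\
C_{i+1}(x,y)&\ge\mu_{i+1}+\psi_{i+2}(y).
\end{aligned}
$$

By Lemma 1, every right-hand side is at most $1$. For inner entries, the right-hand sides are also nonnegative. Let $C^*$ equal the right-hand side on inner entries and $1$ on outer entries. The modified potential is a potential for $\Gamma$ with these tables. Normalizing it changes $\pi$ only in layer $i$, so $C^*\in P$. At $C^*$, the inner entries of table $i$ have $\theta=\theta^*$ and $r=0$.

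Now shrink $P$ towards $C^*$ by the factor $1/40$. The image lies in $P$ and has relative volume at least $40^{-3d^2}$. For inner entries of table $i$, the functions $\theta$ and $r$ are affine on $P$, and Lemma 1 gives $|\theta-\theta^*|\le2$ and $r\le2$. So every point of the image satisfies the numerical conditions of Definition 5. The required marks are present with probability at least $K^{-2d^2}$. We may take $c_1=40^{-3d^2}K^{-8d^2}$. □

**Proposition 2.** *There is $c=c(d,K)>0$ such that, for all $n$ sufficiently large in terms of $d$ and $K$,*

$$\Pr(\bar d\ge3)\le e^{-cn}\Pr(\bar d=2).$$

**Proof.** Fix $\Gamma$ with $m\ge3$ laps, and fix a block $i$. Let $A(\Gamma,i)$ be the set of instances in which $\Gamma$ is the unique minimal route and all thresholds in table $i$ lie in $[1/5,4/5]$. Up to a null set, it contains the event that $E_\Gamma$ holds and block $i$ is a gate.

Fix an arc $e_1$ of $\Gamma$ in table $i$. Take $e_1$ together with the $n-1$ arcs before it and the $n-1$ arcs after it on $\Gamma$. Since $m\ge3$, this path is closed by a chord $e_2$ of table $i$ into a two-lap cycle $\Gamma'$.

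Let $A'(\Gamma,i)$ consist of all instances obtained from a member of $A(\Gamma,i)$ as follows. Keep $C(e_1)$, lower $C(e_2)$ to $\theta(e_2)$, and give the other $m^2-2$ inner entries of table $i$ arbitrary values in $[4/5,1]$. The old potential is a potential for $\Gamma'$ in the new instance, so $A'(\Gamma,i)\subseteq E_{\Gamma'}$. We establish three properties of these sets.

*(a) $\Pr(A(\Gamma,i))\le c_2\Pr(A'(\Gamma,i))$, where $c_2=c_2(d,K)$.* Fix all entries except the $m^2$ inner entries of table $i$. Let $t_1=C(e_1),t_2,\dots,t_m$ be those on $\Gamma$. Since $r(e_2)=w(\Gamma')-\frac2m w(\Gamma)$,

$$\theta(e_2)=\tfrac2m(t_1+\dots+t_m)-t_1+\text{const}.$$

Let $Z$ be the set of pairs $(t_1,\theta(e_2))$ that arise in this slice of $A(\Gamma,i)$. The map $(t_1,t_2)\mapsto(t_1,\theta(e_2))$ has determinant $2/m$. So the slice has volume at most $\frac m2\operatorname{area}(Z)$. The corresponding slice of $A'(\Gamma,i)$ has volume $5^{-(m^2-2)}\operatorname{area}(Z)$. The bounds on the densities give (a).

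*(b) In $A'(\Gamma,i)$, no block other than $i$ is a gate for $\Gamma'$, whatever the marks.* The cycle $\Gamma$ crosses any other block along $m\ge3$ disjoint walks, and $\Gamma'$ uses two of them. If the block were a gate for $\Gamma'$, Lemma 2 would make a third walk strictly lighter without changing its ends. The tables of that block were not modified. This contradicts the minimality of $\Gamma$ in the original instance.

*(c) For fixed $i$, an instance lies in $A'(\Gamma,i)$ for at most $2^{d^2}$ cycles $\Gamma$.* Two cycles with the same arcs in table $i$ have the same length, and their weight difference does not depend on table $i$. Given the other tables, at most one of them can be the unique minimal route for some choice of table $i$. There are at most $2^{d^2}$ sets of arcs in a table.

By (b) and Lemma 3, the union of the sets $A'(\Gamma,i)$ over $\Gamma$ has probability at most $(1-c_1)^{M-1}\Pr(\bar d=2)$. Split the event $\bar d\ge3$ according to whether there is a gate. Lemma 3, (a) and (c) give

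$$\Pr(\bar d\ge3)\le(1-c_1)^M\Pr(\bar d\ge3)+Mc_22^{d^2}(1-c_1)^{M-1}\Pr(\bar d=2).$$

Rearranging proves the proposition. □

### 4.3. Random costs: the frequency of ties

Let $\Gamma$ have two laps. Write $V_i=\{v_i^+,v_i^-\}$, labeled according to a fixed order of $D$. Define signs $s_i\in\{\pm1\}$ by requiring that $\Gamma$ joins $v_i^\sigma$ to $v_{i+1}^{s_i\sigma}$. Given the sets $V_i$, the two-lap cycles correspond exactly to the sign vectors with $\prod_is_i=-1$.

The normalized potential has the form $\pi_i(v_i^\sigma)=\sigma\varphi_i$. Let $z_i^\sigma$ be the reduced cost of the chord leaving $v_i^\sigma$. Then

$$w_i(v_i^\sigma,v_{i+1}^\tau)=\mu_i-\sigma\varphi_i+\tau\varphi_{i+1}+z_i^\sigma\,\mathbf 1[\tau\ne s_i\sigma].\tag{6}$$

We call $\mu_i,\varphi_i,z_i^\pm$ and the outer entries the *coordinates* of the instance. There are $nd^2$ of them.

The two weights of $\Gamma$ in table $i$ have sum $2\mu_i$ and difference $2(s_i\varphi_{i+1}-\varphi_i)$. The map $\varphi\mapsto(s_i\varphi_{i+1}-\varphi_i)_i$ has absolute determinant $|1-\prod_is_i|=2$. Hence the passage from coordinates to tables is an affine bijection *whose absolute determinant does not depend on $s$*.

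By Lemma 1, the event $E_\Gamma$ is contained in the box

$$\Omega:\quad \mu_i\in[0,\tfrac54],\quad|\varphi_i|\le\tfrac12,\quad z_i^\pm\in[0,2],\quad\text{outer entries in }[0,1],$$

which has volume $5^n$. On the other hand, $E_\Gamma$ contains the box

$$\mu_i\in[\tfrac12,\tfrac35],\quad|\varphi_i|\le\tfrac1{20},\quad z_i^\pm\in[0,\tfrac1{10}],\quad\text{outer entries in }[\tfrac9{10},1],$$

which has volume $10^{-nd^2}$. Indeed, in this box all entries lie in $[0,1]$, and setting $\pi=0$ off $\Gamma$ gives a potential. Writing $\Pr_\Omega$ for the uniform law on $\Omega$, we conclude that every event $A$ defined by the coordinates satisfies

$$\Pr(A\mid E_\Gamma)\le\Lambda^n\,{\Pr}_\Omega(A),\qquad\Lambda=5(10K^2)^{d^2}.\tag{7}$$

**Definition 6.** Given an integer $\ell$ and $\eta>0$, a layer $l$ is **good** if:

1. each of the four intervals $[l+j\ell,\,l+(j+1)\ell]$, $-2\le j\le1$, contains all four layers of some gate;
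2. any two distinct entry walks from $l$ with at most $\ell$ arcs differ in cost by more than $\eta$, and the same holds for exit walks to $l$.

A position is good if its layer is good.

**Lemma 4.** *For every $\varepsilon>0$ there are $\ell$, $\eta\in(0,1/8)$, $c>0$ and $n_0$, depending only on $d,K,\varepsilon$, with the following property. Let $n\ge n_0$ and let $\Gamma$ have two laps. Conditioned on $E_\Gamma$, with probability at least $1-e^{-cn}$, all but at most $\varepsilon n$ layers are good and $\min_{i,\sigma}z_i^\sigma\le\eta$.*

**Proof.** *Condition 1.* An interval of $\ell<n$ tables contains at least $\ell/3-2$ whole blocks. Choose $\ell$ so that $4(1-c_1)^{\ell/3-2}\le\varepsilon/4$. If the gates were independent with probability $c_1$, the expected number of layers violating condition 1 would be at most $\varepsilon n/4$. One block affects at most $4\ell+1$ layers. By McDiarmid's inequality, this number exceeds $\varepsilon n/2$ with exponentially small probability. Adding gates cannot increase the number, so Lemma 3 transfers the bound to the conditional law.

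*Condition 2.* Consider the cost difference (5) of two distinct entry walks from $l$ with at most $\ell$ arcs. If neither has an arc, the difference is $\pm2\varphi_l$ plus a constant. Otherwise, some outer entry occurs in it with coefficient $\pm1$. In both cases it lies in $[-\eta,\eta]$ with $\Pr_\Omega$-probability at most $2\eta$.

There are at most $d^{\ell+1}$ such walks, since none is a prefix of another. Exit walks are treated in the same way. So condition 2 fails at $l$ with $\Pr_\Omega$-probability at most $\zeta=4\eta d^{2\ell+2}$.

This failure depends only on coordinates with indices in $[l-\ell,l+\ell]$. Among any $\varepsilon n/2$ layers, at least $\varepsilon n/(8\ell+2)$ can be chosen at pairwise cyclic distance greater than $2\ell$. Failures at such layers are independent under $\Pr_\Omega$. By (7) and a union bound over sets of layers, for $\zeta<1$ the conditional probability of more than $\varepsilon n/2$ failures is at most

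$$(2\Lambda)^n\,\zeta^{\,\varepsilon n/(8\ell+2)}.$$

Choose $\eta\in(0,1/8)$ so small that this is at most $2^{-n}$.

*A cheap chord.* Condition on $E_\Gamma$ and on all entries except the chords. By Observation 1, the chords are independent, and each is conditioned only on being at least its threshold.

By (4), the thresholds of the two chords of a table have the same sum as the two entries of $\Gamma$ in that table. So one chord in each table has a nonnegative threshold $\theta$. Its reduced cost is at most $\eta$ with probability at least $\eta/K$: this follows from the lower bound on its density if $\theta+\eta\le1$, and it is certain otherwise. Hence all $z_i^\sigma$ exceed $\eta$ with probability at most $(1-\eta/K)^n$. □

**Lemma 5.** *Suppose that $\min_{i,\sigma}z_i^\sigma\le\eta<1/8$ and that $p$ is good. Then the cheapest entry walk from $p$ is unique and has at most $\ell$ arcs, and $p$ is entry-committed to the strand on which this walk ends. The symmetric statement holds for exit walks.*

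**Proof.** A chord leads from one strand to the other, and its translate by $n$ leads back. Thus $g_{\max}\le\eta$.

An entry walk with more than $\ell$ arcs crosses a gate in $[p,p+\ell]$ without touching $\Gamma$. Apply Lemma 2, and stop the modified walk at its first vertex on $\Gamma$. Reduced costs are nonnegative, so this gives an entry walk with at most $\ell$ arcs that is cheaper by at least $1/8$. Together with condition 2, this shows that the cheapest entry walk has at most $\ell$ arcs and beats every other entry walk by more than $\eta$. □

It remains to determine how often the two ends are committed to different strands. On the event $\bar d=2$, name the strands $0$ and $1$ by a fair coin. Define $S(l)\in\{\pm1\}$ by requiring that strand $0$ passes through $v_l^{S(l)}$ at position $l$. Then

$$S(l+1)=s_lS(l),\qquad S(l+n)=-S(l).$$

The set of gates is determined by the sets $V_i$, the coordinates and the marks, without reference to $s$. Let $\mathcal F$ consist of this information together with the signs $s_i$ of all tables that are not middle tables of gates. If there are $T\ge1$ gates, their middle tables cut the cycle of layers into $T$ *segments*.

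**Lemma 6.** *Condition on $\bar d=2$ and on $\mathcal F$, and suppose that $T\ge1$. There are independent uniform signs $\xi_1,\dots,\xi_T$ such that $S(l)=\pm\xi_j$ whenever $l\bmod n$ lies in segment $j$. The sign $\pm$ is determined by $l$ and $\mathcal F$.*

**Proof.** Keep the sets $V_i$, the coordinates and the marks fixed, and reverse $s_i$ at an even number of middle tables of gates. The new signs again describe a two-lap cycle. By (6), only the inner entries of these tables change. Each remains equal to its threshold, or to its threshold plus some $z_i^\sigma\in[0,1/20]$, and so remains in $[0,1]$. Any potential for the old cycle and tables is a potential for the new ones.

The changed entries are marked, so each contributes the factor $1/K$ to the joint density, both before and after the change. The Jacobian of (6) is also unchanged. Hence, given $\mathcal F$, the signs at the gates are uniformly distributed subject to $\prod_is_i=-1$.

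Let $i_1<\dots<i_T$ be the middle tables of the gates, let segment $j$ begin at layer $i_j+1$, and put $\xi_j=S(i_j+1)$. The signs $s_{i_2},\dots,s_{i_T}$ are independent and uniform. The coin makes $\xi_1$ uniform and independent of them. Moreover, $\xi_{j+1}=\pm s_{i_{j+1}}\xi_j$, with a sign determined by $\mathcal F$. So the $\xi_j$ are independent and uniform. The two recurrences for $S$ give the remaining assertion. □

We can now prove the main result.

**Theorem 2.** *For every $d\ge2$, $K\ge1$ and $\varepsilon>0$ there are $c>0$ and $n_0$ with the following property. Consider a single cycle with $n\ge n_0$ variables, $K$-regular tables, arbitrary fixed unary costs in $[0,1/4]$, and arbitrary fixed initial messages. Conditioned on $\bar d>1$, with probability at least $1-e^{-cn}$:*

1. *$\bar d=2$;*
2. *every variable is tied with frequency between $\frac12-\varepsilon$ and $\frac12+\varepsilon$;*
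3. *each message along the cycle has belief equality with frequency at most $\varepsilon$.*

**Proof.** The frequencies exist by Theorem 1. By Proposition 2, we may condition on $\bar d=2$. By Lemma 4, which is uniform in $\Gamma$, we may also assume that at most $\varepsilon n$ layers are not good and that $\min z_i^\sigma\le\eta$. In view of (5), this event is determined by $\mathcal F$. So are the good layers and their cheapest entry and exit walks. We condition on $\mathcal F$.

*Part 2.* Fix $X_i$. Replacing $k$ by $k+n$ exchanges the two strands in both $a_{i-k}$ and $b_{i+k}$. By Theorem 1, whether $X_i$ is tied in a late round therefore depends only on $k\bmod n$. As $k$ runs through $n$ consecutive values, each of $p=i-k$ and $q=i+k$ runs through all layers once.

Discard $k$ if $p$ or $q$ is not good, or if their layers are at cyclic distance at most $4\ell$. Since $q-p=2k$, the number of discarded values is at most $2\varepsilon n+2(8\ell+1)$. This is at most $3\varepsilon n$ for large $n$.

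For a retained $k$, let the cheapest entry walk from $p$ end at $v_{p'}^\sigma$ in position $p'$. Let the cheapest exit walk to $q$ start at $v_{q'}^\tau$ in position $q'$. By Lemma 5 and Proposition 1, $X_i$ is tied in the late rounds congruent to $k$ if and only if

$$\chi_k:=\sigma\tau\,S(p')S(q')=-1.$$

We have $p'\in[p,p+\ell]$ and $q'\in[q-\ell,q]$. By condition 1 of Definition 6, the segment containing $p'$ lies within distance $2\ell$ of $p$, and the segment containing $q'$ lies within distance $2\ell$ of $q$. These segments are therefore different. By Lemma 6, $\chi_k=\pm\xi_j\xi_{j'}$ with $j\ne j'$, where the sign and the indices are determined by $\mathcal F$. Thus $\chi_k$ has conditional mean zero.

Each $\xi_j$ occurs in at most $2(4\ell+1)$ of the retained terms. Changing it alters $\sum_k\chi_k$ by at most $4(4\ell+1)$. Since $T\le n$, McDiarmid's inequality gives

$$\Pr\Big(\Big|\sum_k\chi_k\Big|\ge\varepsilon n\ \Big|\ \mathcal F\Big)\le2\exp\Big(-\frac{\varepsilon^2n}{8(4\ell+1)^2}\Big).$$

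The number of retained values with a tie is $\sum_k(1-\chi_k)/2$. Outside the exceptional event, and allowing for the discarded values, the frequency of ties at $X_i$ is within $2\varepsilon$ of $1/2$. Take a union bound over the $n$ variables, and run the argument with $\varepsilon/2$ in place of $\varepsilon$.

*Part 3.* Suppose that $k$ is large and $p=i-k$ is good. By Lemma 5 and Proposition 1, any two components of $Q^k_{X_i\to F_i}$ are attained by walks with the same first vertex and different last vertices in the trellis. Counting the arcs into and out of these last vertices shows that the walks use some entry a different number of times.

Equality of the two components is therefore a nontrivial affine equation in the table entries. The same holds for $R^k_{F_{i-1}\to X_i}$, which differs by the fixed vector $u_i$. There are countably many pairs of walks, so almost surely none of these equations holds. Hence, in late rounds, these messages have belief equality only if $i-k$ is not good, which happens with frequency at most $\varepsilon$. The messages in the other direction are treated symmetrically. □

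The constants do not depend on the unary costs or the initial messages. By integration, Theorem 2 also holds when these are random and independent of the tables, with the unary costs still in $[0,1/4]$. Thus neither the method of [4] nor random initialization of any magnitude changes the limiting frequency $1/2$.

After scaling, the theorem covers continuous uniform costs on $[0,100]$ with the unary costs used in the experiments of [1]. In that model, for every fixed domain size, the proportion of non-converging instances with assignment equality tends to one as the cycle grows. Part 3 counts rounds rather than instances, so it is compatible with the observation in [1] that many instances have at least one belief equality.

## 5. Graphs with multiple cycles

The stability in Proposition 1 allows the ties to be placed inside an arbitrary graph.

**Theorem 3.** *For all $d\ge2$, $L\ge3$ and $\Delta\ge2$ there is $\delta>0$ with the following properties. Let $G$ be a constraint graph of maximum degree at most $\Delta$, and let all components of the unary costs and initial messages have absolute value at most $\delta$.*

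1. *Let $Z$ be an induced cycle of length $n\le L$. There are tables with entries in $[0,1]$ for the edges incident with $Z$ or with a neighbor of $Z$, such that the following holds whenever the actual tables on these edges are entrywise within $\delta$ of them. Whatever the other tables are, every variable of $Z$ is tied in every sufficiently late round divisible by $n$.*
2. *Suppose that $G$ has $N$ vertex-disjoint cycles of length at most $L$, and that its tables are $K$-regular. With probability at least $1-e^{-cN}$, at least $cN$ variables are each tied in a set of rounds of lower density at least $1/L$. Here $c=c(d,K,L,\Delta)>0$.*

**Proof.** First consider $Z$ alone, with zero unary costs and zero initial messages. Define its tables by (6), with

$$\mu_i=\tfrac12,\qquad\varphi_i=\tfrac1{10},\qquad z_i^\pm=\tfrac1{100},$$

with all outer entries equal to $1$, and with any signs of product $-1$. Set $\pi=0$ off $\Gamma$. Chords have reduced cost $1/100$, and outer arcs have reduced cost at least $2/5$. So $\Gamma$ is the unique minimal route, and $g_{\max}\le1/100$.

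The entry walk consisting of $v_p^+$ alone costs $-1/10$, and every other entry walk costs at least $1/10$. Hence $p$ is entry-committed to the strand through $v_p^+$. Similarly, $q$ is exit-committed to the strand through $v_q^-$. If $n$ divides $k$, then $2n$ divides $q-p$, and these strands differ. By Proposition 1, every variable is tied in all late rounds divisible by $n$. This remains true under all sufficiently small changes of the input.

Now let $W$ be the set of neighbors of $Z$ outside $Z$, and fix a value $o\in D$. For each edge with an endpoint in $W$, prescribe the table that charges $1/2$ for each endpoint in $W$ whose value is not $o$. Suppose that the actual tables are within $\delta<1/6$ of these.

Every message $R$ into a variable of $W$ then satisfies $R(x)-R(o)\ge1/2-2\delta>0$ for $x\ne o$, whatever the incoming messages were. So every message $Q$ out of $W$, including the initial ones, satisfies $Q(x)-Q(o)\ge-\delta$. In any message from $W$ to $Z$, the minimum in (1) is therefore attained at $o$. Up to a constant, this message is the same in every round and has components of absolute value at most $\delta$.

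Since $Z$ is induced, min-sum on $Z$ coincides with min-sum on an isolated cycle whose unary costs have absolute value at most $\Delta\delta$. There are finitely many lengths $n\le L$, so a single $\delta$ proves part 1.

For part 2, each of the $N$ cycles contains the vertex set of an induced cycle. Each induced cycle prescribes a bounded number of tables. Because the cycles are disjoint and the degrees are bounded, each shares prescribed edges with only a bounded number of others. We can thus select a constant fraction of the cycles with disjoint sets of prescribed edges. For these cycles, the hypotheses of part 1 are independent events with probabilities bounded below by a positive constant. Chernoff's bound completes the proof. □

In particular, every graph that contains a cycle has a nonempty open set of inputs with infinitely many ties. On this set, no sufficiently small perturbation of the tables, unary costs and initial messages removes the ties. This confirms the expectation in [1] that the phenomenon extends beyond single cycles.

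Exact equality can be avoided by changing the update rule. In damped min-sum [3], the last equation of (1) is replaced by

$$Q^k_{X\to F}=(1-\nu)Q^{k-1}_{X\to F}+\nu\,(B^k_X-R^k_{F\to X}).$$

**Proposition 3.** *Let $\nu\in(0,1)$ be rational and not the reciprocal of an integer, for example $\nu=3/10$. Fix any constraint graph, tables and initial messages, and draw the unary costs from a joint density. Almost surely, damped min-sum has no assignment equality in any round.*

**Proof.** Fix $X$, $k$ and $x\ne x'$, and fix a choice of argument for every minimization up to round $k$. With these choices, $B^k_X(x)-B^k_X(x')$ is an affine function of the unary costs. The coefficient of $u_X(x)$ is a polynomial in $\nu$ with integer coefficients.

At $\nu=0$ the messages do not depend on the unary costs, so this polynomial has constant term $1$. Its rational roots are therefore reciprocals of integers. For the given $\nu$, the affine function is thus nonconstant, and it vanishes with probability zero. There are only countably many choices. □

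This proposition gives no lower bound on the differences between beliefs, and it makes no claim about solution quality.

## 6. Conclusion

Cohen, Rachmut, Lev and Zivan showed that random unary costs can fail to prevent equality on a single cycle when the tails of the routes match. We have shown that on long cycles with $K$-regular random tables and unary costs in $[0,1/4]$, this failure affects all but an exponentially small proportion of the non-converging instances. In these instances every variable is tied in about half of the rounds, although the individual messages rarely contain equal beliefs. The cause is a change of strand that can be placed on either side of the deciding variable. The same mechanism yields ties that are stable under perturbation on every graph with a cycle.

Theorem 2 assumes a fixed domain size and continuous costs. It does not cover domains that grow with $n$, or discrete distributions such as the Poisson costs tested in [1]. For graphs with several cycles we have proved only lower bounds, and the exact frequency of ties remains open.
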